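# Many-server queues with general patience times and general resetting times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Pang, Stuhl and Suhov gave an explicit stationary distribution for the M/M/$r$ queue that is emptied at Poisson times. We keep the exponential service times and the first-come first-served (FCFS) discipline, and generalize the rest of the model. Arrivals form a stationary renewal process, and waiting jobs abandon after i.i.d. patience times with an arbitrary law. The system is emptied at the points of an independent stationary point process of finite positive rate.

We obtain an exact formula for the stationary distribution of the number of jobs. For Poisson resetting and patience of finite mean, it is built from one explicit, geometrically convergent series. The general case requires in addition a Fourier integral and an average over the resetting interval.

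We also prove two comparison theorems. At a given resetting rate, periodic resetting stochastically minimizes the number of jobs. For Poisson arrivals, any such resetting process and a given mean patience, deterministic patience maximizes both the delay probability and the throughput.

## 1. Introduction

This paper concerns multi-server queues that lose all their jobs at random times, for example at a failure or a scheduled restart. Huang, Pang, Stuhl and Suhov [10, Theorem 2.1] found the stationary distribution of the M/M/$r$ queue with Poisson resetting. They also solved the M/M/1+M queue with Poisson resetting [10, Theorem 3.2]. Both proofs use the balance equations of the number of jobs, which is a Markov chain in those models. That property fails in general when the interarrival times, the patience times or the resetting intervals are not exponential. We allow all three to be non-exponential at once.

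We first treat the GI/M/$r$+G queue with Poisson resetting and patience of finite mean. Theorem 2.1 expresses every stationary probability through a single function $g$, which is an explicit series in the patience law and the renewal measure of the arrivals. For Poisson arrivals, the formula of [10] for the states below $r$ remains valid after one constant is changed. The geometric law above $r$ becomes a mixed Poisson law; see Corollary 4.1.

We then let the resetting times form a general stationary point process, independent of the other inputs. Our main result, Theorem 3.1, gives the stationary distribution for every patience law, including laws with infinite mean or with mass at infinity. It rests on the Laplace transform of the time-dependent distribution of the GI/M/$r$+G queue started empty (Lemma 3.1). For exponential service, this addresses the question in [10, Section 7] about non-Markovian queues whose resettings do not occur at arrival times.

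Finally, we study how the distribution depends on the resetting and patience laws. Theorem 3.2 shows that more variable resetting intervals give a stochastically larger number of jobs. Theorem 4.1 shows, for Poisson arrivals and every resetting law, that each of $\pi_0,\dots,\pi_{r-1}$ is nonincreasing in the increasing concave order of the patience time. Its proof combines an exact identity for the difference of two stationary distributions with complete monotonicity in the resetting rate.

*A review of the literature.* It is standard that a stationary law under resetting is an average of time-dependent laws without resetting; see, e.g., [8]. For Poisson resetting, the strongest earlier results are therefore transient analyses. These include Karlin and McGregor [11] for M/M/$r$, Bhat [3] for GI/M/$r$, and Knessl and van Leeuwaarden [13] for M/M/$r$+M. Li and Zhang [14] treat catastrophes with batch Poisson arrivals and no abandonment. Non-Poisson clearing of the M/G/1 workload is studied in [4]. We know of no earlier formula for the number of jobs in a multi-server queue with resetting and a general patience law, even when arrivals and resettings are Poisson.

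Without resetting, the stationary M/M/$r$+G queue was solved in [2, 6]. Phase-type or Markovian arrivals with deterministic or discrete patience are treated in [20, 12, 9], and single-server busy periods in [5, 7]. Mandelbaum and Zeltyn [16] proved that deterministic patience is extremal in the stationary M/M/$r$+G queue. Theorem 4.1 extends their comparison of delay probabilities to queues with resetting.

Several of our tools are borrowed. The state description is that of [2, 20], and the use of binomial moments is due to Takács [21]. Queue lengths were derived from waiting times in [19, 5]. The coupling in Lemma 3.2 is of Loynes type [15]. For Palm calculus and the PASTA property (Poisson arrivals see time averages) we refer to [1].

*Organization of the paper.* Section 2 treats Poisson resetting and Section 3 general resetting. Section 4 specializes to Poisson arrivals, and Section 5 concludes. Four auxiliary lemmas are proved in the Appendix, Section 6.

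## 2. The GI/M/$r$+G queue with Poisson resetting

The following assumptions hold throughout the paper. There are $r\ge1$ servers working under FCFS, and four independent inputs.

- The arrival times $(t_n)$ form a stationary renewal process on $\mathbb R$. The interarrival CDF $F$ has $F(0)=0$, mean $1/\lambda<\infty$, and Laplace–Stieltjes transform $\widehat F$.
- The service times are i.i.d. exponential with rate $\mu>0$.
- The patience times $\tau_n\in[0,\infty]$ are i.i.d. with CDF $G$, and $\bar G=1-G$. A job that finds a free server starts service at once. Any other job $n$ leaves at its deadline $t_n+\tau_n$, unless its service has started earlier.
- The resetting times form a stationary, simple, almost surely nonempty point process of finite rate. Each resetting removes all jobs.

The number of jobs $X(t)$ is determined by the inputs since the last resetting, so it is a stationary process. We write
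$$\pi_k=\mathbb P(X(0)=k),\qquad \bar\pi_k=\mathbb P(X(0)\ge k).$$
The *offered wait* of a job is the time it would wait if it had infinite patience and no further resetting occurred.

In this section the resetting process is Poisson with rate $\kappa>0$. We set
$$c=r\mu,\qquad \theta=\lambda/\mu,\qquad \gamma=\kappa/\mu,\qquad a_k=\widehat F(\kappa+k\mu).$$

### 2.1. Stationary distribution

Let $\mathsf U=\sum_{n\ge1}F^{*n}$, and define two measures on $(0,\infty)$ by
$$J(du)=e^{-(c+\kappa)u}\,\mathsf U(du),\qquad K(du)=J(du)+c\,J((0,u])\,du .$$
For $G$ of finite mean and $x\ge0$, put
$$g(x)=1+\sum_{n\ge1}(-1)^n\int_{(0,\infty)^n}\prod_{i=1}^n\bar G(x+u_1+\dots+u_i)\,K(du_1)\cdots K(du_n).\tag{2.1}$$

Given an arrival at time $0$, let $q_k(x)$ be the probability that exactly $k$ of the jobs arriving in $(0,x]$ have deadlines after $x$. It depends only on $F$ and $G$. By inclusion–exclusion,
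$$q_k(x)=\sum_{n\ge k}(-1)^{n-k}\binom nk\int_{u_1+\dots+u_n\le x}\prod_{i=1}^n\bar G(x-u_1-\dots-u_i)\,\mathsf U(du_1)\cdots\mathsf U(du_n),$$
where the integral equals $1$ for $n=0$. This series converges absolutely, because the number of arrivals in $(0,x]$ has all exponential moments.

**Theorem 2.1.** *Assume that $G$ has finite mean. For $k\ge0$,*
$$\pi_{r+k}=\frac\lambda\Delta\int_0^\infty e^{-\kappa x}b(x)q_k(x)\,dx,\qquad\text{and}\qquad \bar\pi_r=\frac\lambda\Delta\int_0^\infty e^{-\kappa x}b(x)\,dx.\tag{2.2}$$
*For $j<r$ we have $\pi_j=\bar\pi_j-\bar\pi_{j+1}$, where $\bar\pi_0=1$ and*
$$\bar\pi_j=\bar\pi_r\prod_{l=j}^{r-1}\frac l{l+\gamma}+\sum_{i=j}^{r-1}\frac{\theta p_{i-1}}i\prod_{l=j}^{i}\frac l{l+\gamma},\qquad 1\le j<r.\tag{2.3}$$
*Here*
$$w(x)=e^{-cx}g(x),\qquad b(x)=e^{-cx}\Big(\frac{1-a_r}{c\,a_r}-\int_x^\infty\bar G(s)g(s)\,ds\Big),\tag{2.4}$$
$$I_k=\int_0^\infty e^{-\kappa u}\int_0^ue^{-k\mu(u-x)}\big(G(x)w(x)+c\,b(x)\big)\,dx\,F(du),\tag{2.5}$$
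$$M_j=\sum_{k=j+1}^r\Big[\binom rk b(0)-\binom{r-1}k\frac{I_k}{a_k}\Big]\prod_{i=j+1}^{k-1}\frac{1-a_i}{a_i},\qquad 0\le j<r,\tag{2.6}$$
$$\Delta=M_0+\int_0^\infty w(x)\,dx\ne0,\qquad p_j=\frac1\Delta\sum_{k=j}^{r-1}(-1)^{k-j}\binom kjM_k.\tag{2.7}$$
*An arriving job finds $j<r$ jobs with probability $p_j$, and its offered wait has density $w/\Delta$ on $(0,\infty)$.*

*All these statements also hold without abandonment, that is, for $G\equiv0$ on $[0,\infty)$, provided that (2.4) is replaced by*
$$w(x)=e^{-c(1-\sigma)x},\qquad b(x)=\frac{w(x)}{c\sigma},\tag{2.8}$$
*where $\sigma$ is the root in $(0,1)$ of $\sigma=\widehat F(\kappa+c(1-\sigma))$.*

The proof uses three lemmas, which are proved in the Appendix.

**Lemma 2.1.** *Let $G$ have finite mean. There is a constant $B$ such that the $n$th term of (2.1) has modulus at most $B2^{-n}$, for all $x\ge0$ and all complex $\kappa$ with $\operatorname{Re}\kappa>0$. Hence $g$ is bounded, and holomorphic in $\kappa$. Moreover, $g(x)\to1$ as $x\to\infty$, and*
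$$g(x)=1-\int(\bar Gg)(x+u)\,K(du).\tag{2.9}$$

**Lemma 2.2.** *In both cases (2.4) and (2.8), the functions $w$ and $b$ are integrable, $w$ is not almost everywhere zero, and*
$$b(x)=b(0)e^{-cx}+\int_0^xe^{-c(x-s)}\bar G(s)w(s)\,ds,\tag{2.10}$$
$$w(x)=\int e^{-\kappa u}(Gw+cb)(x+u)\,F(du).\tag{2.11}$$

Let $V(t)$ be the time from $t$ until some server is idle, when all arrivals and resettings after $t$ are suppressed. Thus $V(t)>0$ exactly when $X(t)\ge r$, and job $n$ has offered wait $V(t_n-)$. Put $Z(t)=[j]$ if $X(t)=j<r$, and $Z(t)=V(t)\in(0,\infty)$ otherwise.

**Lemma 2.3.** *Starting from an empty system, and given the arrival and resetting times, $Z$ evolves as follows. Each $\xi$ is a new independent exponential variable of rate $c$.*

1. *At an arrival, $[j]$ moves to $[j+1]$ for $j\le r-2$, and $[r-1]$ moves to $\xi$. A state $x>0$ moves to $x+\xi$ with probability $\bar G(x)$ and is otherwise unchanged.*
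2. *Between arrivals and resettings, a state $x>0$ decreases at unit speed and becomes $[r-1]$ on reaching zero. A state $[j]$ moves to $[j-1]$ at rate $j\mu$.*
3. *At a resetting, $Z$ moves to $[0]$.*

*Proof of Theorem 2.1.* We first find the law seen by arrivals, and then the time-stationary probabilities above and below $r$.

**Step 1: the law seen by arrivals.** Let $\mathsf P$ be the transition kernel of $Z(t_n-)$ given by Lemma 2.3. An interarrival interval contains a resetting with probability $\varepsilon=1-\widehat F(\kappa)>0$. Hence
$$\mathsf P(z,\cdot)=\varepsilon\delta_{[0]}+\mathsf P_*(z,\cdot),$$
where $\mathsf P_*$ is a positive kernel of mass $1-\varepsilon$. Conditioning on the last interval that contains a resetting shows that the law seen by an arrival is $\chi_0=\varepsilon\sum_{n\ge0}\delta_{[0]}\mathsf P_*^n$.

Suppose that a finite signed measure $\chi$ of total mass $\Delta$ satisfies $\chi\mathsf P=\chi$. Then $\chi=\Delta\varepsilon\delta_{[0]}+\chi\mathsf P_*$, and iteration gives $\chi=\Delta\chi_0$.

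Now let $\chi$ have density $w$ on $(0,\infty)$ and masses
$$\chi([j])=\sum_{k=j}^{r-1}(-1)^{k-j}\binom kjM_k .$$
By binomial inversion, $\sum_{j<r}\binom jk\chi([j])=M_k$. In particular, the total mass of $\chi$ is the number $\Delta$ in (2.7), and $\chi([r-1])=M_{r-1}=b(0)$. We check that $\chi\mathsf P=\chi$.

By Lemma 2.3 and (2.10), an arrival transforms $\chi$ into the measure with mass $\chi([j-1])$ at $[j]$, for $1\le j<r$, and density $Gw+cb$. By (2.11), the density of $\chi\mathsf P$ is therefore $w$.

For $1\le k<r$, the $k$th binomial moment of the discrete part just after the arrival is
$$\sum_{j=0}^{r-2}\binom{j+1}k\chi([j])=M_k+M_{k-1}-\binom rkb(0).$$
An interval of length $u$ without resetting multiplies this moment by $e^{-k\mu u}$. A continuous state $x\le u$ contributes a further $\binom{r-1}ke^{-k\mu(u-x)}$. Intervals with a resetting contribute nothing. So the $k$th binomial moment of the discrete part of $\chi\mathsf P$ is
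$$a_k\Big(M_k+M_{k-1}-\binom rkb(0)\Big)+\binom{r-1}kI_k.$$
This equals $M_k$, because (2.6) gives
$$M_{k-1}=\frac{1-a_k}{a_k}M_k+\binom rkb(0)-\binom{r-1}k\frac{I_k}{a_k}.$$
These moments determine the masses at $[1],\dots,[r-1]$. The masses at $[0]$ then agree because $\mathsf P$ preserves total mass.

Thus $\chi=\Delta\chi_0$, and $\Delta\neq0$ because $\chi\ne0$. This proves the assertions about arriving jobs.

**Step 2: the states $k\ge r$.** Write $V_n=V(t_n-)$ and $V_n^+=V(t_n)\ge V_n$. Consider the jobs that arrived between the last resetting before time $0$ and time $0$. The first of them has offered wait zero, and consecutive ones satisfy
$$t_{n+1}+V_{n+1}=\max(t_{n+1},\,t_n+V_n^+).$$
It follows that $V(0)>0$ if and only if one of these jobs satisfies
$$t_n+V_n\le0<t_n+V_n^+,$$
and that this job $n$ is unique.

Every job $m\le n$ in this group has $t_m+V_m\le0$, so it is not waiting at time $0$. Every later job $m$ in the group has $t_m+V_m>0$, so it is waiting exactly when $t_m+\tau_m>0$. Hence the indicator of $\{X(0)=r+k\}$ equals the number of $n$ with $t_n\le0$ for which the following three events occur:

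- $V_n\le-t_n<V_n^+$;
- there is no resetting in $(t_n,0]$;
- exactly $k$ jobs arriving in $(t_n,0]$ have deadlines after $0$.

Under the Palm law of an arrival at time $-x$, these events are independent. The first has probability $b(x)/\Delta$, by Step 1, Lemma 2.3 and (2.10). The other two have probabilities $e^{-\kappa x}$ and $q_k(x)$. Campbell's formula gives the first part of (2.2), and summing over $k$ gives the second.

**Step 3: the states $k<r$.** For $1\le j\le r$, nobody waits when $X=j$. Equating the rates at which $X$ enters and leaves $\{j,j+1,\dots\}$ gives
$$\lambda p_{j-1}=j\mu\,\pi_j+\kappa\,\bar\pi_j,\qquad 1\le j\le r.\tag{2.12}$$
Equivalently, $\bar\pi_j=\frac j{j+\gamma}\big(\bar\pi_{j+1}+\theta p_{j-1}/j\big)$. Iterating this relation yields (2.3). ∎

**Example 2.1.** For $s>0$,
$$\widehat K(s):=\int e^{-su}K(du)=\frac{c+s}s\cdot\frac{\widehat F(\kappa+c+s)}{1-\widehat F(\kappa+c+s)}.$$
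For exponential patience of rate $\nu$, the integrals in (2.1) factorize, and
$$g(x)=\sum_{n\ge0}(-e^{-\nu x})^n\prod_{j=1}^n\widehat K(j\nu).$$
If the arrivals are also Poisson, this is ${}_1F_1\big(1+\frac c\nu;\,1+\frac{c+\kappa}\nu;\,-\frac\lambda\nu e^{-\nu x}\big)$. The case $r=1$ is then the model of [10, Theorem 3.2].

**Remark 2.1.** The series (2.1) has a probabilistic form. Consider a task whose duration has law $e^{-\kappa u}F(du)$, with the missing mass at infinity. Restart it with an independent duration at the points of a Poisson process of rate $c$, until it is completed, as in [17].

With $a=\widehat F(\kappa+c+s)$, the completion time has transform
$$\frac a{1-\frac c{c+s}(1-a)}=\frac{\widehat K(s)}{1+\widehat K(s)}.$$
So $K$ is the mean measure of the partial sums $T_1<T_2<\cdots$ of independent completion times. Expanding $\prod_n(1-\bar G(x+T_n))$, which Lemma 2.1 permits, gives
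$$g(x)=\mathbb E\prod_{n\ge1}G(x+T_n).$$
For deterministic patience $\tau$, this is $g(x)=\mathbb P(T_1\ge\tau-x)$.

### 2.2. Performance measures

In the setting of Theorem 2.1, let
$$S(x)=\Delta^{-1}\int_x^\infty w(s)\,ds$$
be the tail of the offered wait. The probability that an arrival finds all servers busy is $P_{\rm delay}=S(0)$.

The time $W$ that a job spends in the queue is the minimum of three independent variables: its offered wait, its patience, and the time to the next resetting. Hence, using Little's law for the mean queue length,
$$\mathbb P(W>x)=e^{-\kappa x}\bar G(x)S(x),\qquad L_{\rm queue}=\lambda\int_0^\infty e^{-\kappa x}\bar G(x)S(x)\,dx.$$
By the same independence, the probabilities of abandoning and of completing service are
$$\int_{[0,\infty)}e^{-\kappa x}S(x)\,G(dx)\qquad\text{and}\qquad\frac1{(1+\gamma)\Delta}\Big(M_0+\int_0^\infty e^{-\kappa x}\bar G(x)w(x)\,dx\Big).$$

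## 3. The GI/M/$r$+G queue with general resetting

We now allow any resetting process that satisfies the standing assumptions. Let $R$ be the interval between consecutive resettings under their Palm law, so that $0<\mathbb ER<\infty$. Successive intervals need not be independent.

Let $X^0$ and $V^0$ denote the processes $X$ and $V$ for the queue without resetting, started empty at time $0$ and fed by the stationary arrival process. Put $P_k(t)=\mathbb P(X^0(t)=k)$. The time since the last resetting has density $\mathbb P(R>t)/\mathbb ER$ and is independent of the other inputs. Therefore
$$\pi_k=\frac1{\mathbb ER}\,\mathbb E\int_0^RP_k(t)\,dt.\tag{3.1}$$

### 3.1. Stationary distribution

For $G$ of finite mean, let $\Pi_k(\kappa;G)$ be the expression for $\pi_k$ given by (2.1)–(2.7), now read for complex $\kappa$ with $\operatorname{Re}\kappa>0$. For any $G$ and $T>0$, let $G_T$ be the law of $\min(\tau_n,T)$.

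**Theorem 3.1.** *Under the standing assumptions of Section 2, for every patience law $G$ on $[0,\infty]$ and every $k\ge0$,*
$$\pi_k=\frac1{2\pi\,\mathbb ER}\;\mathbb E\left[R\int_{-\infty}^\infty\Pi_k\Big(\frac{1+i\omega}R;\,G_R\Big)\frac{e^{1+i\omega}-1}{(1+i\omega)^2}\,d\omega\right].\tag{3.2}$$
*For every value of $R$, the modulus of the inner integrand has integral at most $\pi\sqrt{e^2-1}$. If $G$ has finite mean, $G_R$ may be replaced by $G$.*

The following lemma shows that the integrand is well defined.

**Lemma 3.1.** *If $G$ has finite mean, then $\Pi_k(\cdot\,;G)$ has only removable singularities in $\operatorname{Re}\kappa>0$, and there*
$$\int_0^\infty e^{-\kappa t}P_k(t)\,dt=\frac{\Pi_k(\kappa;G)}\kappa.\tag{3.3}$$

*Proof.* For real $\kappa>0$, (3.3) is Theorem 2.1 combined with (3.1) for exponential $R$.

In the half-plane, each $a_j$ is holomorphic, is not identically zero, and satisfies $|a_j|<1$. By Lemma 2.1 and dominated convergence, the integrals in (2.2), (2.5) and (2.7) are holomorphic after multiplication by $a_r$. So $M_j$ and $\Delta$ are meromorphic. Since $\Delta\ne0$ on the positive axis, $\Pi_k$ is meromorphic too. The left side of (3.3) is holomorphic, and the identity theorem completes the proof. ∎

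*Proof of Theorem 3.1.* Fix $T>0$. In the queue started empty, no job can have waited for $T$ time units before time $T$. So replacing $G$ by $G_T$ does not change $P_k(t)$ for $t<T$. Make this replacement, which is unnecessary if $G$ has finite mean.

Apply Plancherel's theorem to the functions $e^{-t/T}P_k(t)\mathbf 1_{\{t\ge0\}}$ and $e^{t/T}\mathbf 1_{[0,T]}(t)$. With $s=1/T+iy$, Lemma 3.1 gives
$$\int_0^TP_k(t)\,dt=\frac1{2\pi}\int_{-\infty}^\infty\frac{\Pi_k(s;G_T)}s\cdot\frac{e^{sT}-1}s\,dy.$$
The two functions have squared $L^2$ norms at most $T/2$ and $T(e^2-1)/2$. By the Cauchy–Schwarz inequality, the right side with absolute values inside the integral is at most $T\sqrt{e^2-1}/2$. Substituting $y=\omega/T$, setting $T=R$ and using (3.1) proves all the assertions. ∎

**Remark 3.1.** The Fourier integral can be avoided in two cases.

(a) Suppose that $G$ has finite mean and that $\mathbb P(R>t)/\mathbb ER$ is a finite sum $\sum_jd_jt^{n_j}e^{-\kappa_jt}$ with $\operatorname{Re}\kappa_j>0$, as for phase-type $R$. Then (3.1) and (3.3) give
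$$\pi_k=\sum_jd_j\Big(-\frac d{d\kappa}\Big)^{n_j}\frac{\Pi_k(\kappa;G)}\kappa\Big|_{\kappa=\kappa_j}.$$

(b) For Poisson resetting and arbitrary $G$, the last resetting is more than $T$ time units old with probability $e^{-\kappa T}$. Hence $\sum_k|\pi_k-\Pi_k(\kappa;G_T)|\le2e^{-\kappa T}$.

### 3.2. Comparison of resetting laws

**Theorem 3.2.** *Consider two systems that differ only in their resetting processes, with intervals $R$ and $R'$. Suppose that $R$ is smaller than $R'$ in the convex order, so that in particular $\mathbb ER=\mathbb ER'$. Then $\bar\pi_k\le\bar\pi_k'$ for every $k$. Among all resetting processes of a given rate, the periodic one stochastically minimizes the number of jobs.*

We need one more lemma, also proved in the Appendix.

**Lemma 3.2.** *For all $k\ge0$ and $x\ge0$, the probabilities $\mathbb P(X^0(t)\ge k)$ and $\mathbb P(V^0(t)>x)$ are nondecreasing in $t$.*

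*Proof of Theorem 3.2.* By Lemma 3.2, the function $T\mapsto\int_0^T\mathbb P(X^0(t)\ge k)\,dt$ is convex. The first claim follows from (3.1), and the second from Jensen's inequality. ∎

## 4. The M/M/$r$+G queue with random resetting

In this section the arrivals are Poisson. We write $H(x)=\int_0^x\bar G(s)\,ds$.

### 4.1. Stationary distribution under Poisson resetting

Following [10], put
$$A_k=\int_0^1\gamma(1-s)^{\gamma-1}s^ke^{-\theta s}\,ds,\qquad C_k=\sum_{l=0}^k\binom kl\frac{\gamma(\gamma+1)\cdots(\gamma+l-1)}{\theta^l}.$$
By [10, Lemmas 2.2–2.4], both sequences satisfy
$$\theta y_{k+1}-(k+\theta+\gamma)y_k+ky_{k-1}=0,\qquad k\ge1,\tag{4.1}$$
and
$$(\theta+\gamma)A_0-\theta A_1=\gamma,\qquad C_0=1,\qquad \theta C_1=\theta+\gamma,\qquad A_{r-1}C_r-A_rC_{r-1}=\frac{\gamma(r-1)!}{\theta^r}.\tag{4.2}$$

**Corollary 4.1.** *Let arrivals and resettings be Poisson, and let $G$ have finite mean or be identically zero. With $b$ as in Theorem 2.1, define*
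$$\alpha_k=\lambda\int_0^\infty\frac{b(x)}{b(0)}\,e^{-\kappa x-\lambda H(x)}\frac{(\lambda H(x))^k}{k!}\,dx,\qquad L=\frac{\theta A_r-r\alpha_0A_{r-1}}{\theta C_r-r\alpha_0C_{r-1}}.$$
*Then*
$$\pi_k=\frac{\theta^k}{k!}(A_k-LC_k)\quad(0\le k\le r),\qquad \pi_{r+k}=\alpha_k\pi_{r-1}\quad(k\ge0).\tag{4.3}$$

*Proof.* By PASTA, $p_j=\pi_j$ for $j<r$. In particular $b(0)/\Delta=\pi_{r-1}$. This is positive, because a resetting can be followed by $r-1$ arrivals and no other event. The weights $q_k(x)$ are Poisson probabilities with mean $\lambda H(x)$, so (2.2) gives the second formula in (4.3).

Equation (2.12) for $j=1$ and the differences of consecutive equations give
$$(\theta+\gamma)\pi_0-\pi_1=\gamma,\qquad (j+1)\pi_{j+1}-(j+\theta+\gamma)\pi_j+\theta\pi_{j-1}=0\quad(1\le j<r).$$
A solution of this system is determined by $\pi_0$. By (4.1) and (4.2), the first formula in (4.3) therefore holds for some constant $L$.

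The relation $\pi_r=\alpha_0\pi_{r-1}$ then gives the stated value of $L$. Its denominator is positive, since $C_r>C_{r-1}>0$ and, by (2.12), $r\alpha_0\le\theta$. ∎

For $G\equiv0$, the number $\sigma$ is the smaller root of $r\sigma^2-(r+\theta+\gamma)\sigma+\theta=0$, and $\alpha_k=\sigma^{k+1}$. In this case (4.3) is exactly [10, Theorem 2.1].

### 4.2. Comparison of patience laws under general resetting

Let the index $i=1,2$ refer to two systems that differ only in their patience laws. The condition $H_1\le H_2$ says that the first patience time is smaller in the increasing concave order.

**Theorem 4.1.** *Let the arrivals be Poisson, and let the resetting process be as in Section 3. If $H_1(x)\le H_2(x)$ for all $x\ge0$, then*
$$\pi_k^{(1)}\ge\pi_k^{(2)},\qquad k=0,\dots,r-1.$$
*In particular, among patience laws with a given finite mean, the deterministic law maximizes both the delay probability $\bar\pi_r$ and the throughput $\mu\,\mathbb E\min(X(0),r)$.*

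The proof starts from an identity for Poisson resetting. Let $S_i$ be as in Section 2.2, and put $v_i=-S_i'$.

**Lemma 4.1.** *Let arrivals and resettings be Poisson, and let both patience laws have finite mean. For $0\le k<r$,*
$$\pi_k^{(1)}-\pi_k^{(2)}=\frac{(r-1)!\,C_k}{\lambda\,k!\,\theta^{r-1-k}}\int_0^\infty e^{(c-\kappa)x}\big(e^{-\lambda H_1}-e^{-\lambda H_2}\big)\big(v_1v_2+c\kappa S_1S_2\big)\,dx.\tag{4.4}$$

*Proof.* Consider one system first. By (2.10), $Gw+cb=w-b'$. Since $F(du)=\lambda e^{-\lambda u}du$, equation (2.11) shows that $w$ is absolutely continuous, with
$$w'=(\lambda+\kappa)w-\lambda(w-b')=\kappa w+\lambda b'.$$
Integration over $(x,\infty)$ gives $\lambda b/\Delta=v+\kappa S$. Inserting this and $b'=-cb+\bar Gw$ into the last display, we obtain
$$(e^\phi v)'=-c\kappa\,e^\phi S,\qquad\text{where }\phi(x)=(c-\kappa)x-\lambda H(x).\tag{4.5}$$
At $x=0$, PASTA gives $S(0)=\bar\pi_r$ and $b(0)/\Delta=\pi_{r-1}$. Together with (2.12), this yields
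$$v(0)=c\pi_r,\qquad \kappa S(0)=\lambda\pi_{r-1}-c\pi_r.\tag{4.6}$$

Now take both systems. By (4.5),
$$-(e^{\phi_1}v_1S_2)'=e^{\phi_1}(v_1v_2+c\kappa S_1S_2).$$
By Lemma 2.1, $v_i$ and $S_i$ are $O(e^{-cx})$, so there is no boundary term at infinity. We integrate, exchange the indices and subtract. This shows that the integral in (4.4) equals $v_1(0)S_2(0)-v_2(0)S_1(0)$. By (4.6), (4.3) and (4.2), that difference is
$$\begin{aligned}
\frac{c\lambda}\kappa\big(\pi_r^{(1)}\pi_{r-1}^{(2)}-\pi_r^{(2)}\pi_{r-1}^{(1)}\big)
&=\frac{c\lambda}\kappa\,\frac{\theta^{2r-1}}{r!\,(r-1)!}\,(L_2-L_1)(A_{r-1}C_r-A_rC_{r-1})\\
&=\frac{\lambda\theta^{r-1}}{(r-1)!}(L_2-L_1).
\end{aligned}$$
Since $\pi_k^{(1)}-\pi_k^{(2)}=\theta^kC_k(L_2-L_1)/k!$, the identity follows. ∎

*Proof of Theorem 4.1.* Fix $k<r$. By (3.1), it suffices to show that
$$D(T):=\int_0^T\big(P_k^{(1)}(t)-P_k^{(2)}(t)\big)\,dt\ge0\qquad\text{for all }T>0.\tag{4.7}$$
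Truncating both patience times at $T$ leaves $D(T)$ unchanged and preserves $H_1\le H_2$. We may therefore assume that both means are finite.

By Bernstein's theorem, a function of $\kappa>0$ is completely monotone (CM) exactly when it is the Laplace transform of a positive measure on $[0,\infty)$. The CM functions are closed under products, convergent positive mixtures and finite pointwise limits [18, Chapter 1].

We regard $S(x)$, $v(x)$ and $C_k$ as functions of the Poisson resetting rate $\kappa$. By PASTA and conditioning on the last resetting,
$$S(x)=\kappa\int_0^\infty e^{-\kappa t}\,\mathbb P(V^0(t)>x)\,dt.\tag{4.8}$$
By Lemma 3.2 and integration by parts, $S(x)$ is CM.

Let $\rho_k$ be the first time at which $X^0=k$. Until then $X^0$ is a birth–death process with birth rate $\lambda$ and death rates $j\mu$, and $V^0=0$. By (4.1) and (4.2), the process $e^{-\kappa t}C_{X^0(t)}$ stopped at $\rho_k$ is a bounded martingale. Hence $\mathbb Ee^{-\kappa\rho_k}=1/C_k$.

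Let $V^k$ denote the process $V$ without resetting, started with $k$ jobs in service. The strong Markov property at $\rho_k$ turns (4.8) into
$$\frac{C_kS(x)}\kappa=\int_0^\infty e^{-\kappa t}\,\mathbb P(V^k(t)>x)\,dt.$$
So $C_kS(x)/\kappa$ is CM, and so is $C_k(S(x)-S(x+\delta))/(\kappa\delta)$ for every $\delta>0$. Since $v$ is continuous, letting $\delta\downarrow0$ shows that $C_kv(x)/\kappa$ is CM. The case $k=0$ shows that $v(x)/\kappa$ is CM.

By (3.3) and Lemma 4.1, the Laplace transform of $D$ is a positive constant, independent of $\kappa$, times
$$\int_0^\infty e^{cx}\big(e^{-\lambda H_1(x)}-e^{-\lambda H_2(x)}\big)\,e^{-\kappa x}\left[\frac{v_1(x)}\kappa\cdot\frac{C_kv_2(x)}\kappa+c\,S_1(x)\cdot\frac{C_kS_2(x)}\kappa\right]dx.$$
The weight $e^{cx}(e^{-\lambda H_1}-e^{-\lambda H_2})$ is nonnegative and does not depend on $\kappa$. Every other factor is CM. Thus the transform of $D$ is CM, and uniqueness of Laplace transforms shows that $D(T)\,dT$ is a positive measure. Since $D$ is continuous, (4.7) follows.

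Finally, a patience law of mean $\tau$ satisfies $H(x)\le\min(x,\tau)$, with equality for the deterministic law. The last assertion of the theorem follows from
$$\bar\pi_r=1-\sum_{k<r}\pi_k,\qquad \mathbb E\min(X(0),r)=r-\sum_{k<r}(r-k)\pi_k.\qquad∎$$

## 5. Concluding Remarks

Exponential service is essential to our argument, since it reduces the workload vector to the single coordinate $Z$. Batch arrivals are not covered, nor are resetting times that depend on the queue. Theorem 4.1 is proved only for Poisson arrivals and for the states below $r$. It remains to determine which renewal arrival processes admit the same comparison.

## 6. Appendix: Additional Proofs for the GI/M/$r$+G Queue

*Proof of Lemma 2.1.* Let $J_0$ and $K_0$ be the measures $J$ and $K$ at $\kappa=0$. Then $|K|\le K_0$ for $\operatorname{Re}\kappa>0$, and $J_0$ has finite mass $\beta=\widehat F(c)/(1-\widehat F(c))$. For all $x,\ell\ge0$,
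$$\int_{\{x+u>\ell\}}\bar G(x+u)\,K_0(du)\le\beta\Big(\bar G(\ell)+c\int_\ell^\infty\bar G(s)\,ds\Big).\tag{6.1}$$
Choose $\ell$ so that the right side is at most $1/4$. Since $K_0$ has no atom at zero, we can also choose $\eta>0$ with $\int e^{-\eta u}K_0(du)\le1/4$.

Put $\psi(x)=e^{\eta(\ell-x)^+}\ge1$. If $x+u\le\ell$, then $\psi(x+u)=e^{-\eta u}\psi(x)$; otherwise $\psi(x+u)=1$. Therefore
$$\int(\bar G\psi)(x+u)\,K_0(du)\le\tfrac14\psi(x)+\tfrac14\le\tfrac12\psi(x).$$
By induction, the $n$th term of (2.1) has modulus at most $2^{-n}\psi(x)\le2^{-n}e^{\eta\ell}$.

Each term is holomorphic in $\kappa$ by dominated convergence, and hence so is the sum. Termwise integration gives (2.9). Finally, (2.9) and (6.1) with $\ell=x$ give $g(x)\to1$. ∎

*Proof of Lemma 2.2.* Consider first (2.4). Integrability and the nonvanishing of $w$ follow from Lemma 2.1. Put $h(x)=e^{cx}b(x)$. Then $h'=\bar Gg$ almost everywhere, which gives (2.10).

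For bounded $f$, define
$$\mathcal Ff(x)=\int e^{-(c+\kappa)u}f(x+u)\,F(du),\qquad \mathcal Jf(x)=\sum_{n\ge1}\mathcal F^nf(x)=\int f(x+u)\,J(du).$$
The mass of $J$ is $a_r/(1-a_r)$. By Fubini's theorem,
$$\mathcal J(ch)(x)=1-c\int_0^\infty J((0,u])\,(\bar Gg)(x+u)\,du.$$
Together with (2.9), this gives $\mathcal J(ch-\bar Gg)=g$. Since $\mathcal J=\mathcal F+\mathcal F\mathcal J$, we obtain
$$g=\mathcal F(ch-\bar Gg+g)=\mathcal F(Gg+ch).$$
Multiplication by $e^{-cx}$ gives (2.11).

Now consider (2.8). The function $\sigma\mapsto\widehat F(\kappa+c(1-\sigma))-\sigma$ is convex, positive at $0$ and negative at $1$, so it has exactly one root in $(0,1)$. We have $b'=-c(1-\sigma)b=-cb+w$, which gives (2.10). The right side of (2.11) is $\widehat F(\kappa+c(1-\sigma))\,w(x)/\sigma=w(x)$. ∎

*Proof of Lemma 2.3.* Suppress all arrivals and resettings after time $t$, and let $D_1(t)\le\dots\le D_r(t)$ be the remaining working times of the servers. Then $V(t)=D_1(t)$. Under FCFS, later arrivals do not affect earlier jobs. So job $n$ adds its service time to $D_1$ if $V(t_n-)=0$ or $\tau_n>V(t_n-)$, after which the vector is reordered. Otherwise it leaves the vector unchanged.

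We claim that the following holds conditionally on the past of $Z$. In state $[j]$, the $j$ positive entries are the order statistics of independent exponential variables of rate $\mu$. In a state $x>0$, the same is true of the $r-1$ differences $D_i-x$, $i\ge2$.

The claim is trivial for the empty system, and hence after a resetting. It is preserved by an arrival in state $[j]$ with $j\le r-2$, and by an arrival that leaves the vector unchanged.

Now suppose that a job adds its service time at level $x$, where $x=0$ stands for the state $[r-1]$. There are then $r$ independent exponential variables above level $x$. Their minimum $\xi$ is exponential with rate $c$. The $r-1$ excesses over the minimum are independent exponentials of rate $\mu$, and are independent of $\xi$. This preserves the claim. Since $\tau_n$ is independent of the past, it also proves part 1.

While $V>0$ decreases, the differences $D_i-V$ stay fixed. When $V$ reaches zero, they become the residual service times of $r-1$ jobs. The memoryless property then preserves the claim and gives part 2. Part 3 holds by definition. ∎

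*Proof of Lemma 3.2.* Describe the queue by the number $Y$ of busy servers and the set $Q$ of waiting jobs. Generate service completions from $r$ independent Poisson clocks of rate $\mu$, where a ring of clock $i$ is a completion exactly when $i\le Y$.

Start two systems empty at times $-t$ and $-t'<-t$, with the same arrivals, deadlines and clocks. Use primes for the system started earlier. At time $-t$ we have $Y\le Y'$ and $Q\subseteq Q'$. Every event preserves these relations:

- *An arrival.* If $Y=r$, the job joins both waiting sets. If $Y<r$, then $Q$ stays empty and $Y+1\le\min(Y'+1,r)$.
- *A deadline.* The job leaves every waiting set that contains it.
- *A ring of clock $i\le Y$.* If $Q\ne\emptyset$, each system removes its oldest waiting job. This preserves the inclusion, because the oldest job of $Q'$ is either outside $Q$ or the oldest job of $Q$. If $Q=\emptyset$, then $Y$ drops by one and $Y'$ by at most one.
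- *A ring of clock $i$ with $Y<i\le Y'$.* Here $Q=\emptyset$ and $Y'-1\ge Y$.

Hence $Y+|Q|\le Y'+|Q'|$ at time $0$. Since the inputs are stationary, this proves the first assertion.

For the second, delete all arrivals after time $0$ from both systems. The event $\{V(0)>x\}$ is then the event $\{Y(x)=r\}$, and $Y(x)\le Y'(x)$. ∎
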